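# A short proof of strong convergence for an inertial viscosity algorithm for variational inequality and fixed point problems in real Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Oyewole, Mebawondu and Mewomo for an inertial viscosity subgradient extragradient algorithm. The algorithm approximates a fixed point of a demimetric mapping $S$ which also solves a variational inequality with a pseudomonotone, Lipschitz and sequentially weakly continuous operator. We make explicit two hypotheses that are missing from the printed theorem but needed in its proof: demiclosedness of $I-S$ at zero, and a condition on the relaxation parameters. Examples show that the theorem is false if either is omitted. Our proof examines only the steps at which the distance to the solution fails to contract. It needs no preliminary boundedness result, no division into cases, and none of the usual lemmas on real sequences.

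**Mathematics Subject Classification (2010):** 47H09, 47J20, 47J25, 65K15.

**Keywords:** Variational inequality, pseudomonotone operator, demimetric mapping, subgradient extragradient method, viscosity method, strong convergence.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$ and let $F:H\to H$. The Variational Inequality Problem (VIP) asks for $x^*\in K$ with

$$\langle Fx^*,x-x^*\rangle\ge 0,\quad \forall\,x\in K. \tag{1.1}$$

Its solution set is written $VIP(K,F)$.

Korpelevich's extragradient method [7] treats (1.1) with two projections onto $K$ per step. The subgradient extragradient method of Censor, Gibali and Reich [5] uses a half-space for the second projection. Adaptive step sizes, such as those of Yang and Liu [20], make it unnecessary to know a Lipschitz constant of $F$.

The Fixed Point Problem (FPP) for $S:H\to H$ asks for a point of $Fix(S)=\{x:Sx=x\}$. We are concerned with both problems at once, that is, with finding

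$$x^*\in\Gamma:=VIP(K,F)\cap Fix(S). \tag{1.2}$$

For monotone $F$, strongly convergent methods for (1.2) were given by Kraikaew and Saejung [8], using Halpern's iteration, and by Thong and Hieu [16], using Moudafi's viscosity method [10]. Thong, Hieu and Rassias [17] treated (1.1) for pseudomonotone $F$ with an inertial term in the style of [1]. Oyewole, Mebawondu and Mewomo [11] combined these ingredients in Algorithm 3.2 below, for pseudomonotone $F$ and demimetric $S$. Their Theorem 3.8 asserts its strong convergence.

The proof in [11], like that in [14], first shows that the iterates are bounded. It then treats two cases, using the lemmas of Xu [19] and Maingé [9]. The most economical proofs we know for such algorithms, for instance that of Tan and Qin [15], merge the cases by quoting a lemma of Saejung and Yotkaew [12]. They still need the boundedness argument and two separate recursive estimates. In both [11] and [15], weak cluster points are identified by perturbing a test point in the direction $Fy/\|Fy\|^2$, as in Vuong [18].

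We prove the theorem of [11] under its assumptions (C1)–(C5) and two further conditions, (C6) and (C7), on which its original proof tacitly relies. The features of our proof are as follows.

(i) One recursive inequality is enough. At a step where the distance to the solution fails to contract, it bounds the iterate and the residuals at the same time. This replaces the boundedness lemma, both cases, and the sequence lemmas.

(ii) Weak cluster points are identified by testing at one fixed point of a segment, with no perturbation or auxiliary subsequence. The same point shows that $VIP(K,F)$ is closed and convex.

(iii) Apart from elementary Hilbert space facts, the only result we quote in the proof is Banach's contraction principle.

The idea of looking at unfavourable steps is Maingé's [9], and a level-crossing form of it appears in Barros et al. [3, Lemma 3.1]. Our modification is to call a step unfavourable when it fails to contract by a factor $1+c\alpha_k$, rather than when it increases the distance. The one-step estimate in Lemma 3.4 is standard (see [5, 14, 16]), and we include its proof.

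Section 2 contains definitions and two lemmas, and Section 3 the algorithm and the convergence proof. Section 4 gives two applications. Section 5 shows that (C6) and (C7) cannot be omitted, and Section 6 concludes.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For a nonempty closed convex set $C\subset H$, the metric projection $P_C$ is nonexpansive, and a point $z\in C$ satisfies

$$z=P_Cx\iff\langle x-z,y-z\rangle\le0,\quad\forall\,y\in C. \tag{2.1}$$

For all $a,b,d\in H$,

$$2\langle a-b,b-d\rangle=\|a-d\|^2-\|a-b\|^2-\|b-d\|^2, \tag{2.2}$$

$$\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle. \tag{2.3}$$

We use the following terminology.

(i) $F$ is *pseudomonotone on $K$* if, for $x,y\in K$, $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$.

(ii) $F$ is *sequentially weakly continuous on $K$* if $y_j\in K$ and $y_j\rightharpoonup x$ imply $Fy_j\rightharpoonup Fx$.

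(iii) $I-S$ is *demiclosed at zero* if $z_j\rightharpoonup x$ and $z_j-Sz_j\to0$ imply $Sx=x$.

(iv) $S$ is *$\eta$-demimetric* [13], where $\eta<1$, if $Fix(S)\ne\emptyset$ and

$$2\langle x-p,x-Sx\rangle\ge(1-\eta)\|x-Sx\|^2,\quad\forall\,x\in H,\ p\in Fix(S). \tag{2.4}$$

**Lemma 2.1.** [13]. *If $S$ is $\eta$-demimetric, then $Fix(S)$ is closed and convex.*

*Proof.* For each $x$, the inequality in (2.4) defines a closed convex set of points $p$. The intersection of these sets contains $Fix(S)$. Taking $x=p$ shows that it contains nothing else. $\square$

Part (a) of the next lemma comes from the classical Minty lemma [6]. The use of a strict inequality at an auxiliary point in part (b) resembles an argument of Aussel and Hadjisavvas [2].

**Lemma 2.2.** *Let $F$ be continuous and pseudomonotone on $K$.*

(a) *$VIP(K,F)$ is closed and convex.*

(b) *Let $F$ also be sequentially weakly continuous on $K$. If $y_j\in K$, $y_j\rightharpoonup x$ and $\liminf_{j}\langle Fy_j,\xi-y_j\rangle\ge0$ for every $\xi\in K$, then $x\in VIP(K,F)$.*

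*Proof.* Suppose that $x\in K$ is not a solution, and choose $\xi\in K$ with $\langle Fx,\xi-x\rangle<0$. By continuity, $u=x+t(\xi-x)\in K$ satisfies $\langle Fu,\xi-x\rangle<0$ for some small $t\in(0,1)$. Hence

$$\langle Fu,x-u\rangle>0\quad\text{and}\quad\langle Fx,\xi-u\rangle<0. \tag{2.5}$$

(a) By pseudomonotonicity, every solution lies in the closed convex set $\{p\in K:\langle Fv,p-v\rangle\le0\ \ \forall\,v\in K\}$. By (2.5), no other point does.

(b) We have $x\in K$, since $K$ is weakly closed. If $x$ is not a solution, take $\xi$ and $u$ as in (2.5). For large $j$ we have $\langle Fu,y_j-u\rangle>0$, and so $\langle Fy_j,y_j-u\rangle\ge0$. Then

$$\langle Fy_j,\xi-y_j\rangle\le\langle Fy_j,\xi-u\rangle\to\langle Fx,\xi-u\rangle<0,$$

contrary to the hypothesis. $\square$

## 3. Main result

We work under the following conditions.

**Assumption 3.1.**

(C1) *$K\subset H$ is nonempty, closed and convex.*

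(C2) *$F:H\to H$ is $L$-Lipschitz on $H$, and is pseudomonotone and sequentially weakly continuous on $K$.*

(C3) *$S:H\to H$ is $\eta$-demimetric and $\Gamma\neq\emptyset$.*

(C4) *$\alpha_k\in(0,1)$, $\alpha_k\to0$, $\sum_k\alpha_k=\infty$, $\tau_k>0$ and $\tau_k/\alpha_k\to0$.*

(C5) *$\beta_k,\gamma_k\ge0$ and $\alpha_k+\beta_k+\gamma_k=1$.*

(C6) *$I-S$ is demiclosed at zero.*

(C7) *$0<\eta_k<1-\eta$ and $\gamma_k\sigma_k/\alpha_k\to\infty$, where $\sigma_k:=\eta_k(1-\eta-\eta_k)$.*

**Algorithm 3.2.** [11, Algorithm 3.2].

**Initialization:** Take a contraction $f:H\to H$ with constant $\kappa\in[0,1)$, numbers $\lambda_1,\theta>0$ and $\mu\in(0,1)$, and points $x_0,x_1\in H$.

**Iterative steps:** For $k\ge1$, pick $\theta_k\in[0,\theta]$ with $\theta_k\|x_k-x_{k-1}\|\le\tau_k$.

Step 1: Set $w_k=x_k+\theta_k(x_k-x_{k-1})$ and $y_k=P_K(w_k-\lambda_kFw_k)$.

Step 2: Set $z_k=P_{T_k}(w_k-\lambda_kFy_k)$, where

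$$T_k=\{w\in H:\langle w_k-\lambda_kFw_k-y_k,w-y_k\rangle\le0\}.$$

Step 3: Set $v_k=(1-\eta_k)z_k+\eta_kSz_k$ and

$$x_{k+1}=\alpha_kf(x_k)+\beta_kx_k+\gamma_kv_k,$$

$$\lambda_{k+1}=\begin{cases}\min\left\{\dfrac{\mu\|w_k-y_k\|}{\|Fw_k-Fy_k\|},\ \lambda_k\right\}&\text{if }Fw_k\ne Fy_k,\\[2mm] \lambda_k&\text{otherwise.}\end{cases}$$

**Remark 3.3.** (a) Conditions (C1)–(C5) are those of [11], except that pseudomonotonicity is required only on $K$. Conditions (C6) and (C7) are not listed there, but the proof in [11] relies on them.

- It needs (C6) to pass from its equation (3.23) to a fixed point of $S$.
- To obtain that equation, it uses $\|Sz_k-x^*\|\le\|z_k-x^*\|$, which is the case $\eta=0$, and it needs $\liminf_k\gamma_k\eta_k(1-\eta_k)>0$. These requirements imply (C7).

For general $\eta$, (C7) holds under the customary conditions that $\liminf_k\gamma_k>0$ and that $\{\eta_k\}$ lies in a compact subinterval of $(0,1-\eta)$.

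(b) In [11], $f$ is defined only on $K$, although $x_k$ may leave $K$. Whenever that version is well defined, it is the present algorithm with the contraction $f\circ P_K$. We omit the stopping test, since the theorem concerns the infinite sequence.

The step sizes are nonincreasing, and $\lambda_k\ge\min\{\lambda_1,\mu/L\}$ because $F$ is $L$-Lipschitz. So they decrease to a limit $\lambda>0$, and their definition gives

$$\lambda_k\|Fw_k-Fy_k\|\le\mu_k\|w_k-y_k\|,\qquad\text{where }\mu_k:=\mu\frac{\lambda_k}{\lambda_{k+1}}\to\mu<1. \tag{3.1}$$

We collect the residuals of step $k$ in the quantity

$$R_k:=(1-\mu_k)\big(\|w_k-y_k\|^2+\|y_k-z_k\|^2\big)+\sigma_k\|z_k-Sz_k\|^2 .$$

**Lemma 3.4.** *Under Assumption 3.1, $\|v_k-p\|^2\le\|w_k-p\|^2-R_k$ for all $p\in\Gamma$ and $k\ge1$.*

*Proof.* By (2.1), $p\in K\subset T_k$, and by pseudomonotonicity $\langle Fy_k,y_k-p\rangle\ge0$. Hence (2.1) for $P_{T_k}$ gives

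$$\langle w_k-z_k,z_k-p\rangle\ge\lambda_k\langle Fy_k,z_k-p\rangle\ge\lambda_k\langle Fy_k,z_k-y_k\rangle .$$

Since $z_k\in T_k$, we also have

$$\langle w_k-y_k,y_k-z_k\rangle\ge-\lambda_k\langle Fw_k,z_k-y_k\rangle .$$

Adding these inequalities and using (2.2) and (3.1), we get

$$\begin{aligned}\|w_k-p\|^2-\|z_k-p\|^2-\|w_k-y_k\|^2-\|y_k-z_k\|^2&\ge2\lambda_k\langle Fy_k-Fw_k,z_k-y_k\rangle\\&\ge-\mu_k\big(\|w_k-y_k\|^2+\|y_k-z_k\|^2\big).\end{aligned}$$

Finally, (2.4) gives

$$\|v_k-p\|^2=\|z_k-p-\eta_k(z_k-Sz_k)\|^2\le\|z_k-p\|^2-\sigma_k\|z_k-Sz_k\|^2 .$$

The last two displays prove the lemma. $\square$

**Theorem 3.5.** *Under Assumption 3.1, the sequence $\{x_k\}$ of Algorithm 3.2 converges strongly to the unique point $x^*\in\Gamma$ satisfying*

$$\langle f(x^*)-x^*,x^*-\bar x\rangle\ge0,\quad\forall\,\bar x\in\Gamma. \tag{3.2}$$

*Proof.* By Lemmas 2.1 and 2.2(a), $\Gamma$ is closed and convex. By (2.1), the solutions of (3.2) in $\Gamma$ are the fixed points of the contraction $P_\Gamma f$, so there is exactly one. Put

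$$a_k=\|x_k-x^*\|^2,\qquad g=f(x^*)-x^*,\qquad c=\frac{1-\kappa^2}{3}.$$

We consider only indices $k$ so large that $\mu_k<1$ and $\tau_k\le c\alpha_k$. In particular, $R_k\ge0$ and $\tau_k<1$.

Since $\|w_k-x_k\|\le\tau_k$ and $2\sqrt{a_k}\le a_k+1$,

$$\|w_k-x^*\|^2\le(\sqrt{a_k}+\tau_k)^2\le(1+c\alpha_k)a_k+2\tau_k .$$

By (2.3), the convexity of $\|\cdot\|^2$ and Lemma 3.4,

$$\begin{aligned}a_{k+1}&\le\|\alpha_k(f(x_k)-f(x^*))+\beta_k(x_k-x^*)+\gamma_k(v_k-x^*)\|^2+2\alpha_k\langle g,x_{k+1}-x^*\rangle\\&\le\alpha_k\kappa^2a_k+\beta_ka_k+\gamma_k\big(\|w_k-x^*\|^2-R_k\big)+2\alpha_k\langle g,x_{k+1}-x^*\rangle\\&\le(1-2c\alpha_k)a_k-\gamma_kR_k+2\alpha_k\langle g,x_{k+1}-x^*\rangle+2\tau_k .\end{aligned}\tag{3.3}$$

Fix $\varepsilon>0$. We claim that

$$a_{k+1}\le\max\Big\{\varepsilon,\ \frac{a_k}{1+c\alpha_k}\Big\}\quad\text{for all large }k. \tag{3.4}$$

This suffices. If (3.4) holds for $k\ge m$, then by induction

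$$a_{n+1}\le\max\Big\{\varepsilon,\ \frac{a_m}{\prod_{k=m}^n(1+c\alpha_k)}\Big\},\qquad n\ge m.$$

The product tends to infinity by (C4). So $\limsup_n a_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to x^*$.

Suppose that the inequality in (3.4) fails on an infinite set $J$. From now on, all bounds and limits are taken along $J$. For $k\in J$ we have $a_{k+1}>\varepsilon$ and $a_k<(1+c\alpha_k)a_{k+1}$, whence $(1-2c\alpha_k)a_k\le(1-c\alpha_k)a_{k+1}$. Inserting this in (3.3) and dividing by $\alpha_k$ gives

$$c\,\|x_{k+1}-x^*\|^2+\frac{\gamma_k}{\alpha_k}R_k\le2\langle g,x_{k+1}-x^*\rangle+\frac{2\tau_k}{\alpha_k}. \tag{3.5}$$

The left side is quadratic in $\|x_{k+1}-x^*\|$, while the right side grows at most linearly. Hence $x_{k+1}$ and $\gamma_kR_k/\alpha_k$ are bounded. So is $x_k$, because $a_k<2a_{k+1}$. Passing to an infinite subset of $J$, we may assume that $x_{k+1}\rightharpoonup\bar x$.

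By (C7), $\gamma_k\sigma_k/\alpha_k\to\infty$. Since $\sigma_k$ is bounded, also $\gamma_k/\alpha_k\to\infty$. The bound on $\gamma_kR_k/\alpha_k$ therefore forces

$$w_k-y_k\to0,\qquad y_k-z_k\to0,\qquad z_k-Sz_k\to0 .$$

Together with $w_k-x_k\to0$, this shows that $y_k-x_k$, $z_k-x_k$ and $v_k-x_k$ tend to $0$, and hence so does

$$x_{k+1}-x_k=\alpha_k(f(x_k)-x_k)+\gamma_k(v_k-x_k).$$

Thus $y_k\rightharpoonup\bar x$ and $z_k\rightharpoonup\bar x$, and (C6) gives $\bar x\in Fix(S)$.

For $\xi\in K$, (2.1) gives $\lambda_k\langle Fw_k,\xi-y_k\rangle\ge\langle w_k-y_k,\xi-y_k\rangle$, so that

$$\langle Fy_k,\xi-y_k\rangle\ge-\Big(L+\frac1\lambda\Big)\|w_k-y_k\|\,\|\xi-y_k\|\to0 .$$

By Lemma 2.2(b), $\bar x\in VIP(K,F)$, and so $\bar x\in\Gamma$. Passing to the limit in (3.5) and using (3.2), we obtain

$$c\,\varepsilon\le2\langle g,\bar x-x^*\rangle\le0 .$$

This contradiction proves (3.4), and with it the theorem. $\square$

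**Remark 3.6.** The proof also allows $\eta_k$ to approach or equal $1-\eta$ when $\beta_k$ is not too small. Precisely, (C7) may be weakened to

$$0<\eta_k\le1-\eta,\qquad \gamma_k(\sigma_k+\beta_k\eta_k^2)/\alpha_k\to\infty .$$

Indeed, the convexity estimate in (3.3) remains true after subtracting $\beta_k\gamma_k\|x_k-v_k\|^2$ on the right. So (3.5) holds with $R_k+\beta_k\|x_k-v_k\|^2$ in place of $R_k$. Along $J$, each of

$$\sigma_k\|z_k-Sz_k\|^2,\qquad\beta_k\|x_k-v_k\|^2,\qquad\|x_k-z_k\|^2$$

then stays bounded after multiplication by $\gamma_k/\alpha_k$. Since $\eta_k(Sz_k-z_k)=(v_k-x_k)+(x_k-z_k)$, the same is true of $(\sigma_k+\beta_k\eta_k^2)\|z_k-Sz_k\|^2$. Thus $z_k-Sz_k\to0$ along $J$. We still have $\gamma_k/\alpha_k\to\infty$, and the rest of the proof is unchanged.

## 4. Application

Sequential weak continuity was used only in Lemma 2.2(b). As is well known (compare [8] and [15, Remark 3.2]), it is unnecessary when $F$ is monotone. In that case the point $u$ of (2.5) satisfies

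$$\langle Fy_j,u-y_j\rangle\le\langle Fu,u-y_j\rangle\to\langle Fu,u-x\rangle<0,$$

which already contradicts the hypothesis of Lemma 2.2(b). So Theorem 3.5 also holds with (C2) replaced by the condition that $F$ is monotone and Lipschitz. We apply this to the two problems considered in [11, Section 4].

### 4.1. Constrained optimization problem

Let $h:H\to\mathbb R$ be convex and differentiable, and let $Sol(h)$ be the set of its minimizers over $K$. Then $\nabla h$ is monotone and $Sol(h)=VIP(K,\nabla h)$, which gives the following result.

**Theorem 4.1.** *Let $h$ be convex with Lipschitz gradient. Assume (C1) and (C3)–(C7) with $\Gamma=Sol(h)\cap Fix(S)$. Then Algorithm 3.2 with $F=\nabla h$ converges strongly to the point $x^*=P_\Gamma f(x^*)$.*

### 4.2. Split feasibility problem

Let $Q$ be a nonempty closed convex subset of a real Hilbert space $H_2$, let $A:H\to H_2$ be bounded and linear, and put $\Omega=\{x\in K:Ax\in Q\}$. The function $h(x)=\frac12\|Ax-P_QAx\|^2$ is convex and has the Lipschitz gradient $A^*(I-P_Q)A$ (see [4]). If $\Omega\ne\emptyset$, then $Sol(h)=\Omega$, so Theorem 4.1 applies.

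**Theorem 4.2.** *Assume (C1) and (C3)–(C7) with $\Gamma=\Omega\cap Fix(S)$. Then Algorithm 3.2 with $F=A^*(I-P_Q)A$ converges strongly to the point $x^*=P_\Gamma f(x^*)$.*

## 5. Examples

The following examples satisfy all the printed hypotheses of [11, Theorem 3.8], yet its conclusion fails. In each of them

$$H=K=\mathbb R,\quad F=0,\quad\theta_k=0,\quad\alpha_k=\frac1{k+1},\quad\tau_k=\alpha_k^2,\quad\Gamma=Fix(S)=\{0\}.$$

Thus $w_k=y_k=z_k=x_k$. The iterates are never $0$, so the stopping test of [11] is never met.

**Example 5.1.** *Condition (C6) cannot be omitted.* Let $Sx=0$ for $x\le1$ and $Sx=(1+x)/2$ for $x>1$. Since $|Sx|\le|x|$, the mapping $S$ is $0$-demimetric. Take $f\equiv2$, $\beta_k=0$, $\gamma_k=1-\alpha_k$, $\eta_k=1/2$ and $x_0=x_1=2$. Then (C7) holds. By induction, each $x_{k+1}$ is a convex combination of numbers greater than $1$. Hence $x_k\not\to0$.

**Example 5.2.** *The upper bound on $\eta_k$ cannot be omitted.* The mapping $Sx=-3x$ is $\frac12$-demimetric and satisfies (C6). Take $f\equiv0$, $\beta_k=0$, $\gamma_k=1-\alpha_k$, $\eta_k=3/4$ and $x_0=x_1=1$. Then $v_k=-2x_k$, and $x_k=(-2)^{k-1}/k$ is unbounded.

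**Example 5.3.** *The limit in (C7) cannot be replaced by a finite lower bound.* The mapping $S=0$ is $0$-demimetric and satisfies (C6). Fix $M>0$. Take $f\equiv1$, $\eta_k=1/2$, $\gamma_k=\min\{2M\alpha_k,1-\alpha_k\}$, $\beta_k=1-\alpha_k-\gamma_k$ and $x_0=x_1=1$. Then $\gamma_k\sigma_k/\alpha_k\to M/2$ and

$$x_{k+1}=\alpha_k+\Big(1-\alpha_k-\frac{\gamma_k}2\Big)x_k .$$

Since $\gamma_k/2\le M\alpha_k$, induction gives $x_k\ge1/(1+M)$ for all $k$.

## 6. Conclusion

We have proved the strong convergence theorem of [11], with its tacit demiclosedness and parameter conditions made explicit, and shown that neither condition can be dropped. The proof rests on inequality (3.5), which holds whenever a step fails to contract. That inequality supplies the boundedness, the vanishing of the residuals and the final contradiction, for which the usual proofs use separate estimates and lemmas on real sequences.
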